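# A Short Proof of the Convex Hull Theorem for Orthogonal Disjunctions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tawarmalani, Richard, and Chung studied sets whose convex hull is generated by finitely many subsets lying in orthogonal coordinate subspaces. They assumed that the hull of each subset is described, up to closure, by positively homogeneous inequalities, and that a recession condition holds. They then described the hull of the whole set, up to closure, without convex multipliers. We give a short, self-contained proof of this theorem at full strength, including its sufficient condition for obtaining exactly the closed convex hull. The inequalities of the theorem say that a certain box is nonempty and that the coordinate sums of its lower and upper corners lie on opposite sides of 1. The multipliers can therefore be found on the diagonal of the box. This observation replaces the inductive Fourier–Motzkin elimination of the original proof, and a direct limit argument replaces its appeal to a theorem on closures of convex hulls.

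## 1 Introduction and Motivation

Disjunctive programming describes the convex hull of a union of convex sets by giving each set a multiplier and a copy of the variables; see Balas [1] and Ceria and Soares [3]. If the sets lie in orthogonal coordinate subspaces, the copies are just the blocks of the original vector, and only the multipliers remain to be removed. Tawarmalani, Richard, and Chung [6, Theorem 2.1] removed them in closed form for sets that have positively homogeneous descriptions and satisfy a recession condition. Their theorem yields split cuts and the convex hulls of several bilinear and polynomial covering sets.

The idea of our proof can be seen on a union of segments along the coordinate axes,

$$S=\bigcup_{i=1}^n\{z_ie_i \mid \alpha_i\le z_i\le\beta_i\},\qquad 0<\alpha_i\le\beta_i,$$

where $e_i$ is the $i$th unit vector. A point $z\ge0$ belongs to $\operatorname{conv}(S)$ exactly when there are weights $\lambda_i\in[z_i/\beta_i,\ z_i/\alpha_i]$ that sum to one. As $\lambda$ moves along the segment from the lower endpoints to the upper endpoints, its coordinate sum takes every intermediate value. Hence

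$$\operatorname{conv}(S)=\Big\{z\ge0 \;\Big|\; \sum_{i=1}^n \frac{z_i}{\beta_i}\le 1\le\sum_{i=1}^n \frac{z_i}{\alpha_i}\Big\}.$$

We show that the general theorem works in the same way. Once the point is fixed, each multiplier is confined to an interval that depends only on its own block, so all the multipliers can be chosen at once.

The proof in [6] proceeds differently. It introduces an inequality system for every subset of the blocks and merges two such systems by Fourier–Motzkin elimination. It then shows that two of the resulting families are redundant, and iterates. The equality statement is deduced from Theorem 9.8 of Rockafellar [5]. Our proof needs no intermediate systems, no elimination, and no induction on the blocks. Beyond the definitions, it uses only the intermediate value property of an affine function and the compactness of the simplex.

Several ingredients come from earlier work. The multiplier system (3) below, and the treatment of blocks with zero multiplier as recession directions, are standard in disjunctive programming and are used in [6]. The elimination step there also displays upper and lower bounds on one multiplier at a time. Blockwise minima are used for separation in [6], and in an extended formulation for a bilinear covering set by Rahman and Mahajan [4]. Our limit argument is the usual one relating recession directions to vanishing weights; see [5, §8]. The criterion for a box to meet a hyperplane is folklore. Our contribution is to recognize the inequality system of the theorem as that criterion.

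Among related results, Balas, Bockmayr, Pisaruk, and Wolsey [2] describe the convex hull of a union of polytopes in disjoint spaces without additional variables. Vielma [8] states the case of compact convex sets in terms of gauge functions, but keeps the multipliers. The theorem of [6] was published in [7] and is restated in [4]. Our comparison is with the proof in [6]; we have not examined the proof printed in [7], and we know of no other proof in full generality.

In Section 2, we state and prove the theorem and then extract a formula for the multipliers. We conclude in Section 3.

## 2 Convexification of Orthogonal Disjunctive Sets

Let $N=\{1,\dots,n\}$ and $\Delta=\{\lambda\in\mathbb R^n_+\mid\sum_i\lambda_i=1\}$. We write $z\in\mathbb R^{\sum_i d_i}$ as $(z_1,\dots,z_n)$ with $z_i\in\mathbb R^{d_i}$. We identify $\mathbb R^{d_i}$ with the corresponding coordinate subspace, so that $z=z_1+\dots+z_n$. Block $i$ may have a vector $u_i$ of auxiliary variables. We put $x_i=(z_i,u_i)$ and $x=(z,u)$, and $\operatorname{proj}_z$ discards the auxiliary variables.

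The recession cone $0^+(G)$ of a closed convex set $G$ consists of the vectors $d$ such that $q+sd\in G$ for all $q\in G$ and $s\ge0$. A real-valued function $f$ is *positively homogeneous* if $f(sx)=sf(x)$ for all $s>0$. In that case $f(0)=0$.

**Theorem 2.1** ([6, Theorem 2.1]). *Let $S\subseteq\mathbb R^{\sum_i d_i}$, and let $S_i\subseteq S$ for $i\in N$. For each $i$, let $t_i^j$ $(j\in J_i)$, $v_i^k$ $(k\in K_i)$, and $w_i^l$ $(l\in L_i)$ be positively homogeneous functions of $x_i$, and define*

$$\begin{aligned}
A_i&=\{x_i\mid t_i^j(x_i)\ge1,\ \ v_i^k(x_i)\ge-1,\ \ w_i^l(x_i)\ge0\ \text{ for all } j,k,l\},\\
C_i&=\{x_i\mid t_i^j(x_i)\ge0,\ \ v_i^k(x_i)\ge0,\ \ w_i^l(x_i)\ge0\ \text{ for all } j,k,l\}.
\end{aligned}\tag{1}$$

*Assume that:*

*(A1) $S_i\subseteq\mathbb R^{d_i}$ for all $i$, that is, points of $S_i$ vanish outside block $i$;*

*(A2) every point of $S$ is a convex combination of points $\chi_i\in\operatorname{conv}(S_i)$, $i\in I$, for some $I\subseteq N$;*

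*(A3) $\operatorname{conv}(S_i)\subseteq\operatorname{proj}_zA_i\subseteq\operatorname{cl}\operatorname{conv}(S_i)$ for all $i$;*

*(A4) $\operatorname{proj}_zC_i\subseteq0^+\big(\operatorname{cl}\operatorname{conv}(\bigcup_{h\in N}S_h)\big)$ for all $i$.*

*Let $X$ be the set of points $x=(z,u)$ that satisfy*

$$\begin{aligned}
\textstyle\sum_{i\in N}t_i^{j_i}(x_i)&\ge1 &&\forall (j_i)\in\textstyle\prod_{i\in N}J_i, &&\text{(2a)}\\
\textstyle\sum_{i\in I}v_i^{k_i}(x_i)&\ge-1 &&\forall I\subseteq N,\ \forall (k_i)\in\textstyle\prod_{i\in I}K_i, &&\text{(2b)}\\
t_i^j(x_i)+v_i^k(x_i)&\ge0 &&\forall i\in N,\ j\in J_i,\ k\in K_i, &&\text{(2c)}\\
t_i^j(x_i)&\ge0 &&\forall i\in N,\ j\in J_i, &&\text{(2d)}\\
w_i^l(x_i)&\ge0 &&\forall i\in N,\ l\in L_i. &&\text{(2e)}
\end{aligned}$$

*Then $\operatorname{conv}(S)\subseteq\operatorname{proj}_zX\subseteq\operatorname{cl}\operatorname{conv}(S)$. If moreover, for every $i$, $\operatorname{proj}_zA_i$ is closed and $\operatorname{proj}_zC_i=0^+(\operatorname{cl}\operatorname{conv}(S_i))$, then $\operatorname{proj}_zX=\operatorname{cl}\operatorname{conv}(S)$.*

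The functions need not be concave or continuous, and the sets $S_i$ may be unbounded or empty. The index sets may be infinite or empty; if some $J_i$ is empty, then (2a) imposes nothing. The proof applies unchanged when the functions of block $i$ are defined only on a cone containing the origin, such as the non-negative orthant, and $x_i$ is restricted to that cone.

*Proof.* **Claim:** A point $x$ belongs to $X$ if and only if there is $\lambda\in\Delta$ such that

$$t_i^j(x_i)\ge\lambda_i,\qquad v_i^k(x_i)\ge-\lambda_i,\qquad w_i^l(x_i)\ge0\qquad\text{for all } i,j,k,l.\tag{3}$$

If (3) holds, then (2a)–(2e) follow by adding its inequalities and using $\lambda\in\Delta$. Conversely, let $x\in X$ and put

$$\begin{aligned}
V_i&=\{0\}\cup\{-v_i^k(x_i)\mid k\in K_i\}, & a_i&=\sup V_i,\\
T_i&=\{1\}\cup\{t_i^j(x_i)\mid j\in J_i\}, & b_i&=\inf T_i.
\end{aligned}$$

No element of $V_i$ exceeds an element of $T_i$, by (2c), (2d), and (2b) with $I=\{i\}$. Thus $0\le a_i\le b_i\le1$.

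Any choice of one element from each $V_i$ has sum at most 1, by (2b). Any choice of one element from each $T_i$ has sum at least 1, by (2d) if a 1 is chosen and by (2a) otherwise. Taking the supremum and the infimum over these choices gives

$$\sum_i a_i\le1\le\sum_i b_i .$$

Some point $\lambda$ of the segment from $a$ to $b$ therefore has coordinate sum 1. Since $a\le\lambda\le b$, it lies in $\Delta$ and, together with (2e), gives (3). The claim is proved.

By homogeneity, the part of (3) that concerns block $i$ says that $x_i/\lambda_i\in A_i$ if $\lambda_i>0$, and that $x_i\in C_i$ if $\lambda_i=0$. The $u_i$ can be chosen independently of each other. Hence $z\in\operatorname{proj}_zX$ if and only if there is $\lambda\in\Delta$ such that, for every $i$,

$$z_i/\lambda_i\in\operatorname{proj}_zA_i\ \text{ if }\lambda_i>0,\qquad z_i\in\operatorname{proj}_zC_i\ \text{ if }\lambda_i=0.\tag{4}$$

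We read the three conclusions off (4).

*First inclusion.* Let $z\in\operatorname{conv}(S)$. By (A2), $z$ is a convex combination of points of the sets $\operatorname{conv}(S_i)$. Merging the points that come from the same set and using (A1), we obtain $\lambda\in\Delta$ such that, for every $i$,

$$z_i/\lambda_i\in\operatorname{conv}(S_i)\ \text{ if }\lambda_i>0,\qquad z_i=0\ \text{ if }\lambda_i=0.\tag{5}$$

This implies (4), by (A3) and because $0\in C_i$.

*Second inclusion.* Let $z$ and $\lambda$ satisfy (4), and let $G=\operatorname{cl}\operatorname{conv}(\bigcup_iS_i)$. In the decomposition

$$z=\sum_{i:\,\lambda_i>0}\lambda_i\,\frac{z_i}{\lambda_i}+\sum_{i:\,\lambda_i=0}z_i,$$

the first sum lies in $G$ by (A3), and each term of the second lies in $0^+(G)$ by (A4). Hence $z\in G\subseteq\operatorname{cl}\operatorname{conv}(S)$.

*Equality.* Suppose that the additional hypotheses hold, and let $G_i=\operatorname{cl}\operatorname{conv}(S_i)$. Then $\operatorname{proj}_zA_i=G_i$ by (A3), and $\operatorname{proj}_zC_i=0^+(G_i)$. Let $z$ be the limit of points $z^m\in\operatorname{conv}(S)$, with multipliers $\lambda^m$ as in (5). Passing to a subsequence, we may assume that $\lambda^m\to\lambda\in\Delta$. We check (4) for $z$ and $\lambda$.

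If $\lambda_i>0$, then $z_i/\lambda_i=\lim_m z_i^m/\lambda_i^m\in G_i$.

If $\lambda_i=0$, take $q\in G_i$ and $s\ge0$. For large $m$ we have $s\lambda_i^m\le1$, so (5) and convexity give

$$(1-s\lambda_i^m)\,q+s\,z_i^m\in G_i .$$

In the limit, $q+sz_i\in G_i$, so $z_i\in0^+(G_i)$. (If $G_i$ is empty, then (5) forces $z_i^m=0$, and $z_i=0\in\operatorname{proj}_zC_i$ directly.)

Thus (4) holds, and $z\in\operatorname{proj}_zX$. ∎

The proof also gives a compact description of $X$ and determines all the multipliers. For arbitrary $x$, define $a_i$ and $b_i$ as above, allowing infinite values.

**Corollary 2.2.** *Let $X$ be defined by (2a)–(2e). Then $x\in X$ if and only if (2e) holds, $a\le b$, and $\sum_ia_i\le1\le\sum_ib_i$. In that case, the vectors $\lambda\in\Delta$ that satisfy (3) are exactly those with $a\le\lambda\le b$. One of them is*

$$\lambda=a+\frac{1-\sum_ia_i}{\sum_ib_i-\sum_ia_i}\,(b-a),\tag{6}$$

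*where we take $\lambda=a$ if the denominator vanishes.*

*Proof.* For $\lambda\in\Delta$, system (3) is equivalent to (2e) together with $a\le\lambda\le b$. By the Claim, the stated conditions are therefore necessary. When they hold, (6) is a point of the segment from $a$ to $b$ with coordinate sum 1, so they are also sufficient. ∎

Although (2a) and (2b) may contain exponentially many inequalities, for finite index sets one can thus test whether $x\in X$, and compute $\lambda$, by evaluating each function once and performing a linear number of further operations. The next example shows both cases of (4).

**Example 2.3.** Following [6, Example 2.5], let $S=S_1\cup S_2$, where $S_i=\{(p_i,q_i)\in\mathbb R^2_+\mid p_iq_i\ge1\}$. Take $t_i=\sqrt{p_iq_i}$ on the non-negative quadrant, with no functions $v$ or $w$. Theorem 2.1 gives

$$\operatorname{cl}\operatorname{conv}(S)=\{(p_1,q_1,p_2,q_2)\in\mathbb R^4_+\mid\sqrt{p_1q_1}+\sqrt{p_2q_2}\ge1\}.$$

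Here $a=0$ and $b_i=\min\{1,\sqrt{p_iq_i}\}$. At the point $(\frac12,\frac12,\frac12,\frac12)$, formula (6) gives $\lambda=(\frac12,\frac12)$, which expresses the point as the midpoint of $(1,1,0,0)$ and $(0,0,1,1)$. At the point $(1,1,1,0)$, it gives $\lambda=(1,0)$, which expresses the point as $(1,1,0,0)\in S_1$ plus the recession direction $(0,0,1,0)$. No multipliers satisfy (5) for this second point, so it lies in $\operatorname{cl}\operatorname{conv}(S)$ but not in $\operatorname{conv}(S)$. □

## 3 Conclusions

We proved the convex hull theorem for orthogonal disjunctions under its original assumptions. Each block confines its multiplier to an interval, and the inequalities (2a)–(2d) state exactly that one can pick a number from each interval so that the numbers sum to one. The two inclusions follow by scaling the blocks, and the equality statement follows from the compactness of the simplex. The argument also supplies explicit multipliers for every point of $X$.
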